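\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\operatorname}
\newcommand{\fineass}{\hfill{\small$\blacksquare$}}

\title{\LARGE \bf An exponential lower bound for games that are\\ monotone up to strategic equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash equilibria depend only on the preferences of the players. Monotonicity, the standard assumption for computing them, also depends on the cost functions chosen to represent those preferences. We prove that this choice separates polynomial from exponential query complexity. Consider a strongly monotone game with $n$ scalar players, condition number $2^b$ and target accuracy $2^{-b}$. Polynomially many evaluations of the pseudogradient, in $n$ and $b$, are known to suffice. If only the signs of its components are available, we show that every randomized algorithm needs $(b/\mathrm{poly}(n))^n$ queries. Hence, nested bisection is optimal up to a constant factor for every fixed $n$. The bound already holds for minimizing a smooth strongly convex function, and it persists when each partial derivative is known up to an exponentially small relative error. If each query reveals the complete preferences of every player over its own actions, we prove a lower bound of $(b/\mathrm{poly}(n))^{\lfloor n/3\rfloor}$.
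\end{abstract}

\section{Introduction}

The training of generative adversarial networks (GANs) \cite{goodfellow} is often analyzed as a Nash equilibrium problem. Franci and Grammatico \cite{franci} follow this route. They recall that two formulations of the training game are strategically equivalent, and they study a relaxed forward--backward algorithm under the assumption that the pseudogradient is monotone. They also point out that this assumption rarely holds for GANs.

These observations suggest a way to enlarge the class of solvable games. An increasing transformation of a player's cost changes neither its preferences nor the equilibria, but it can create or destroy monotonicity. It would be natural to require only that \emph{some} equivalent game be monotone. We ask whether equilibria can still be computed efficiently under this weaker requirement.

When the monotone representation is available, cutting-plane methods reach accuracy $\varepsilon$ with a number of queries polynomial in the dimension $n$ and in $\log(1/\varepsilon)$ \cite{luthi,nor}. This guarantee has been extended to the Minty condition and to harmonic games, which satisfy a weighted version of it \cite{minty}. Without monotonicity or convexity, fixed point and min-max problems require exponentially many queries \cite{hpv,minmax}.

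Less is known about methods that do not depend on the representation. Learning from pairwise preferences is studied in \cite{barakat}, through the gradients normalized player by player. For scalar players, these are the signs of the pseudogradient. The signs suffice for convergence, since on a box they are all that the Frank--Wolfe iteration uses \cite{hough}. Nested bisection takes of the order of $\log^n(1/\varepsilon)$ steps in fixed dimension; see \cite{gladin} for convex minimization. If the signs of derivatives in \emph{arbitrary} directions can be queried, smooth convex minimization has polynomial complexity \cite{karabag}, but a player controls only its own coordinate. The closest lower bounds that we know for sign and comparison oracles are counting bounds, linear in $\log(1/\varepsilon)$ \cite{anikin}.

In this paper we show that the exponent $n$ of nested bisection cannot be lowered, even for strongly convex minimization, and that exponentially many queries are needed when $\log(1/\varepsilon)$ is polynomial in $n$. We then extend the exponential bound to complete preference information. Thus, ordinal equivalence to a strongly monotone game does not suffice for a polynomial algorithm.

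We borrow from the lower bounds for Tarski fixed points \cite{epry,liuwang} the idea of hiding each comparison of an outer search behind an inner search. Those bounds concern order-preserving maps, for which nested bisection is not optimal \cite{fps}. Our contribution is to realize a search of depth $n$ with the gradient of one convex function of $n$ variables, whose condition number is only singly exponential.

\section{Strategic equivalence}

In the second experiment of \cite{franci}, the generator minimizes $-\log(1+e^{x_{\rm d}x_{\rm g}})$, up to a term that it does not control. The non-saturating loss of \cite{goodfellow} replaces this cost by $\log(1+e^{-x_{\rm d}x_{\rm g}})$. The generator ranks its actions as before, but its partial derivative is multiplied by the state-dependent factor $e^{-x_{\rm d}x_{\rm g}}$. This is an instance of the following relation.

\begin{definition}
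Two games with the same strategy sets and with costs $J_i$ and $\tilde J_i$ are ordinally equivalent if, for every player $i$ and all $x_i,x_i',x_{-i}$, the inequality $J_i(x_i,x_{-i})\le J_i(x_i',x_{-i})$ holds exactly when $\tilde J_i(x_i,x_{-i})\le\tilde J_i(x_i',x_{-i})$.\fineass
\end{definition}

We work with scalar players. For neural networks, this corresponds to giving each parameter its own scale, as sign-based training does.

\section{Nash equilibrium problems}

Each of $n$ players chooses $x_i\in[-1,1]$ to minimize a differentiable cost $J_i(x)$. We write $\Omega=[-1,1]^n$ and denote the pseudogradient by $F=(\partial_iJ_i)_{i=1}^n$. The norm is Euclidean, $e_l$ is the $l$-th coordinate vector, and $c,C$ are positive absolute constants whose values may change between occurrences.

\begin{assumption}\label{ass}
The map $F$ is $\ell$-Lipschitz and $\mu$-strongly monotone, i.e., $\ip{F(x)-F(y)}{x-y}\ge\mu\norm{x-y}^2$ on $\Omega$. Moreover, $\ell/\mu\le2^b$ for a given $b\ge1$.\fineass
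\end{assumption}

Let $\mc G(n,b)$ be the class of these games. Each has a unique Nash equilibrium $x^*$, characterized by $\ip{F(x^*)}{x-x^*}\ge0$ for all $x\in\Omega$ \cite{facchinei}. In a potential game, $F$ is the gradient of a strongly convex function and $x^*$ is its minimizer.

\begin{definition}
An algorithm solves a game in $\mc G(n,b)$ if, with probability at least $1/2$, it returns $\hat x\in\Omega$ such that $\norm{\hat x-x^*}\le2^{-b}$.\fineass
\end{definition}

Algorithms may be centralized, adaptive and randomized, with unlimited memory and computation. We count their queries in the worst case. At a query $x\in\Omega$:
\begin{itemize}
\item the \emph{sign oracle} returns $\op{sign}F_i(x)$ for all $i$;
\item a \emph{$q$-bit oracle} returns $\tilde F(x)$, where $\tilde F$ is a fixed unknown map with $|\tilde F_i-F_i|\le2^{-q}|F_i|$ for all $i$;
\item the \emph{ordinal oracle} returns, for all $i$, the entire ordering of $[-1,1]$ induced by $J_i(\cdot,x_{-i})$.
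\end{itemize}
A $q$-bit oracle with $q\ge1$ determines the signs. The ordinal oracle determines all exact best responses, all comparisons between unilateral deviations, and the sign of $F_i(x)$ whenever $|x_i|<1$.

\section{Equilibrium seeking with signs}

As a benchmark, Algorithm \ref{alg} recalls nested bisection. The call $\op{Solve}(j,x_{>j},\varepsilon)$ approximates the equilibrium of the first $j$ players when the others are fixed at $x_{>j}$.

\begin{algorithm}
\caption{Nested bisection $\op{Solve}(j,x_{>j},\varepsilon)$}\label{alg}
If $j=0$, return the empty vector.\\
Initialization: $\kappa=2^b$, $\varepsilon'=\varepsilon/(5\kappa^2)$, $I=[-1,1]$.\\
Iteration: Let $y$ be the midpoint of $I$ and compute
$$\hat x=\op{Solve}(j-1,(y,x_{>j}),\varepsilon').$$
If $|I|\le\varepsilon'$, return $(\hat x,y)$. Otherwise, keep the left half of $I$ if $F_j(\hat x,y,x_{>j})\ge0$, keep the right half if not, and repeat.
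\end{algorithm}

\begin{proposition}\label{prop}
Algorithm \ref{alg} solves every game in $\mc G(n,b)$ with at most $(10nb)^n$ queries to any of the three oracles.
\end{proposition}
\begin{proof}
Fix $x_{>j}$ and let $x(y)$ be the equilibrium of the first $j-1$ players when $x_j=y$. Adding their variational inequalities at two values of $y$ shows that $x(\cdot)$ is $\kappa$-Lipschitz and that $y\mapsto F_j(x(y),y,x_{>j})$ is $\mu$-strongly monotone. By induction, the number whose sign is queried differs from this function by at most $\ell\varepsilon'$. The equilibrium value of $y$ thus stays within $\kappa\varepsilon'$ of $I$, and the final error is at most $\varepsilon'+(\kappa+1)^2\varepsilon'\le\varepsilon$. Starting from $\varepsilon=2^{-b}$, each call has at most $9nb$ iterations, which gives the count.
\end{proof}

Our first result shows that the nesting is unavoidable.

\begin{theorem}\label{th1}
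There is an absolute constant $C$ with the following property. Let $n\ge1$ and $q\ge2$ be integers and let $b\ge Cn^5q$. Any algorithm that solves all smooth potential games in $\mc G(n,b)$, with the sign oracle or with every $q$-bit oracle, makes at least $q^n$ queries.
\end{theorem}
\begin{proof}
See Appendix \ref{app1}.
\end{proof}

\begin{corollary}
For fixed $n$ and $b\to\infty$, the sign-query complexity of $\mc G(n,b)$ is $\Theta(b^n)$, and so is that of its subclass of potential games. For $b=2Cn^5$, both are at least $2^n$.
\end{corollary}
\begin{proof}
Take $q=\lfloor b/(Cn^5)\rfloor$ in Theorem \ref{th1} and use Proposition \ref{prop}.
\end{proof}

The hard function has $n$ nested valleys with decreasing slopes, all oblique to the coordinate axes. A steep valley should mask the gentler ones until its floor is reached. A small slope is not enough for this, because it shifts the zeros of the partial derivatives, and bisection can measure the shift. We prevent this by making the partial derivatives of the hidden terms vanish identically near those zeros.

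\section{Equilibrium seeking with preferences}

Preferences carry more information than signs. Indifference between two distant actions gives an exact equation for an integral of $F_i$, which can expose the hidden terms. To remove this information, we replace each coordinate by three players.

\begin{theorem}\label{th2}
There is an absolute constant $C$ with the following property. Let $n\ge1$ and $q\ge2$ be integers and let $b\ge Cn^5q$. Any algorithm that solves all smooth games in $\mc G(3n,b)$ with the ordinal oracle makes at least $q^n$ queries.
\end{theorem}
\begin{proof}
See Appendix \ref{app2}.
\end{proof}

Other numbers of players are covered by adding one or two players with cost $\mu x_i^2/2$. The same construction answers the question in the introduction.

\begin{corollary}\label{cor}
Let $n,q,b$ be as in Theorem \ref{th2}. Consider the games that have smooth costs, strictly convex in the player's own action, and are ordinally equivalent to a game in $\mc G(3n,b)$. Solving them to accuracy $2^{-b}$ takes at least $q^n$ queries, even if each query returns their exact costs and exact pseudogradient.
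\end{corollary}
\begin{proof}
See Appendix \ref{app2}.
\end{proof}

\begin{remark}
The hard games have an exponentially large condition number. The theorems exclude algorithms that are polynomial in $n$ and $b$, as cutting-plane methods are. They do not exclude algorithms that are polynomial in $n$ and $2^b$. They also do not cover two players who each know the exact direction of their whole gradient.\fineass
\end{remark}

\section{Conclusion}

Polynomial algorithms for monotone games rely on the numerical values of the costs, although the equilibrium does not. With signs alone, nested bisection has the optimal exponent, already for convex minimization. With complete preferences, the complexity remains exponential in the number of players. In that case we have located the exponent of $b$ between $\lfloor n/3\rfloor$ and $n$, and we leave its exact value open.

\appendices
\section{Preliminary results}

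Let $V_j\subseteq\RR^n$ consist of the values at $1,\dots,n$ of the polynomials of degree less than $j$, with $V_0=\{0\}$. Let $P_j$ be the orthogonal projection on $V_j$. Choose an orthonormal basis such that $V_j=\op{span}(u_1,\dots,u_j)$ for all $j$, and put $M=n^{n+1}$. For a set $S$ of indices, $\Delta_S$ is the vector $\Delta$ with its other coordinates set to zero.

\begin{lemma}\label{basis}
(i) If $v\in V_j$ and $|Z|=j\ge1$, then $\norm v\le M\max_{l\in Z}|v_l|$.

(ii) If $|S|\ge n-j$, then $\norm\Delta\le2M(\norm{P_j\Delta}+\norm{\Delta_S})$ for all $\Delta\in\RR^n$.
\end{lemma}
\begin{proof}
Part (i) follows from the Lagrange interpolation formula. For (ii), we may assume that $j\ge1$ and $|S|=n-j$. Let $Z$ be the complement of $S$. By (i), the restriction map $V_j\to\RR^Z$ has smallest singular value at least $1/M$, and so does its adjoint. Hence $\norm{\Delta_Z}\le M\norm{P_j\Delta_Z}\le M(\norm{P_j\Delta}+\norm{\Delta_S})$.
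\end{proof}

Next, we define a nested search problem. Set
$$Q=q^n,\qquad\sigma=2^{-C_1nq},\qquad h_j=\sigma^{2(n+1-j)},$$
where $C_1$ is a large absolute constant. Fix a smooth $\phi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. The \emph{nodes} of level $j$ are the points $\alpha\in h_j\mathbb Z^{n-j}$; level $n$ has one node. They carry independent values $\gamma_{j,\alpha}$, uniform on $[0,1]$. Define $c_j:\RR^{n-j}\to[0,1]$ by
$$c_j(\omega)=\textstyle\sum_\alpha\gamma_{j,\alpha}\prod_k\phi\big((\omega_k-\alpha_k)/h_j\big).$$
Its partial derivatives of order $r\le2$ are at most $Ch_j^{-r}$ in absolute value.

Fix a smooth, nondecreasing, $1$-Lipschitz function on $\RR$ that is the identity on $[-2,2]$ and has zero derivative outside $(-3,3)$. For $\zeta\in\RR^n$, apply it to each coordinate to obtain $\bar\zeta$, and set
$$\psi_j(\zeta)=\bar\zeta_j-c_j(\bar\zeta_{>j}).$$

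A search query $\zeta$ passes through the levels $j=1,2,\dots,n$ until it stops. At level $j$, it \emph{touches} the at most $5^n$ nodes within sup-distance $2h_j$ of $\bar\zeta_{>j}$. Among the queries that have reached level $j$, link two if they touch a common node. The connected components are the \emph{clusters} of that level. A cluster is \emph{open} if it contains a hit of that level, as defined below, and \emph{closed} otherwise. Once the new query has joined its cluster, one of the following rules applies.
\begin{itemize}
\item[R1.] If the cluster is open, the query moves on.
\item[R2.] If it is closed, and either $j=1$ or the query was a hit at level $j-1$, the query is \emph{tested}. If $|\psi_j(\zeta)|\le\sigma$, it is a \emph{hit} and moves on. Otherwise, it stops and the sign of $\psi_j(\zeta)$ is disclosed.
\item[R3.] In the remaining case, the query stops.
\end{itemize}
The searcher is always told all differences between the values of nodes touched by the same cluster. For open clusters, it is told the values themselves.

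\begin{lemma}\label{search}
Consider any searcher that makes $Q$ queries.

(i) If $\zeta$ stops at level $j$, then $|\psi_j(\zeta)|\ge\sigma/2$. The disclosed data determine the sign of $\psi_j(\zeta)$. They also determine each $c_i$ within sup-distance $h_i$ of $\bar\zeta_{>i}$, exactly for $i<j$ and up to an additive constant for $i=j$.

(ii) With probability greater than $1/2$, every query stops.
\end{lemma}
\begin{proof}
(i) The assertions on $c_i$ follow from the disclosure rules, so only those on $\psi_j$ under R3 need proof. In that case, the cluster of $\zeta$ at level $j-1$ contains an earlier hit $\zeta'$. Therefore
$$\norm{\bar\zeta_{\ge j}-\bar\zeta'_{\ge j}}_\infty\le4Qh_{j-1}=4Q\sigma^2h_j\le h_j.$$
The two queries thus touch a common node of level $j$. Their cluster is still closed, so $\zeta'$ was tested there and $|\psi_j(\zeta')|>\sigma$. It remains to note that $|\psi_j(\zeta)-\psi_j(\zeta')|\le CnQ\sigma^2\le\sigma/2$.

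(ii) Call a run \emph{bad} if some touched node has value below $\sqrt\sigma$. The value of a node is independent of the past when it is first touched. Hence, a run is bad with probability at most $nQ5^n\sqrt\sigma$.

Let $r_j=q^{n-j}$, and let $\mc A_j$ be the event that the first $r_{j-1}$ tests of level $j$ contain at least $r_j$ hits. Fix the searcher's randomness and the values at the other levels. For a string $\pi\in\{-,\mathrm{hit},+\}^{r_{j-1}}$, consider the simulated run in which the outcomes of the tests of level $j$ are read from $\pi$, until $\pi$ is exhausted. The searcher may be defined arbitrarily on inconsistent data.

In this run, adding a constant to all values of a closed cluster of level $j$ leaves the history unchanged. Given the history, their common offset is therefore uniform on an interval. Its length is one minus the range of these values, so it is at least their minimum. When this length is at least $\sqrt\sigma$, a hit prescribed by $\pi$ is correct with conditional probability at most $2\sqrt\sigma$.

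If $\mc A_j$ occurs in a true run that is not bad, that run agrees with a simulated run whose first $r_j$ prescribed hits are all correct and all have length at least $\sqrt\sigma$. A union bound over $\pi$ shows that this has probability at most
$$3^{r_{j-1}}(2\sqrt\sigma)^{r_j}=(2\cdot3^q\sqrt\sigma)^{r_j}\le2\cdot3^q\sqrt\sigma.$$
For large $C_1$, we have $n(Q5^n+2\cdot3^q)\sqrt\sigma<1/2$. Thus, with probability greater than $1/2$, no $\mc A_j$ occurs.

There are at most $r_0$ tests at level $1$, and each test at a level $j>1$ requires a hit at level $j-1$. By induction, there are then fewer than $r_j$ hits at level $j$. Since $r_n=1$, no query passes level $n$.
\end{proof}

\section{Proof of Theorem \ref{th1}}\label{app1}

The theorem follows from the next statement by taking $F=T$, $\tilde F=\tilde T$ and $2^b\ge B^2$, and averaging over the random instance.

\begin{proposition}\label{hard}
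For $n\ge1$ and $q\ge2$, there are a number $B\le2^{Cn^5q}$ and random smooth maps $T,\tilde T,\eta:\Omega\to\RR^n$ with the following properties.
\begin{itemize}
\item[(a)] $T$ is a gradient, is $(1/B)$-strongly monotone, and has a zero $y^*\in\Omega$.
\item[(b)] For all $i$, we have $|\tilde T_i-T_i|\le2^{-q}|T_i|$ and $T_i=(1+\eta_i)\tilde T_i$, with $|\eta_i|\le2^{1-q}$.
\item[(c)] The three maps and their first two derivatives have norm at most $B$.
\item[(d)] The output of any algorithm that makes fewer than $q^n$ queries to $\tilde T$ is farther than $1/B$ from $y^*$ with probability greater than $1/2$.
\end{itemize}
\end{proposition}

\emph{Step 1: Nested valleys.} Define
\begin{gather*}
\Gamma=100nM,\qquad a_j=\Gamma^{-16j},\qquad\rho_j=\Gamma^{-8}a_j,\\
\lambda=2^{-q}\Gamma^{-8}\rho_n,\qquad\tau=\lambda^{n+1},\qquad\theta=\tau^2.
\end{gather*}
Let $\Lambda=Cnh_1^{-2}$, with $C\ge1$, bound the gradients and Hessians of all the maps $\zeta\mapsto c_j(\bar\zeta_{>j})$. Put $s=64n\Lambda/\theta$. For $x\in\RR^n$, set $\zeta_j=\ip{u_j}{x}/s^j$ and
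\begin{align*}
\xi_j(x)&=s^j\big(\zeta_j-c_j(\bar\zeta_{>j})\big),\\
W(x)&=\textstyle\frac\theta n\sum_{k=1}^ns^k\sqrt{1+\zeta_k^2},\\
f_j(x)&=\textstyle W(x)+\sum_{i\le j}a_i|\xi_i(x)|.
\end{align*}
Then $\norm{\nabla W}\le\theta$ and $\norm{\nabla\xi_j-u_j}\le\Lambda/s\le\theta$. In particular, each $\xi_j$ is $2$-Lipschitz.

For every choice of signs, $W+\sum_{i\le j}\pm a_i\xi_i$ is strictly convex. To see this, use the coordinates $\zeta$. The Hessian of $\xi_i$ has norm at most $\Lambda s^i$ and involves only the indices $k>i$ with $|\zeta_k|\le3$. The Hessian of $W$ is diagonal and positive. At such an index, its entry is at least $\theta s^k/(32n)=2\Lambda s^{k-1}>\sum_{i<k}\Lambda s^i$.

The function $f_j$ is the maximum of these functions, so it is strictly convex. Its subgradients at $y$ are exactly the vectors
\begin{equation}\label{sub}
p=\nabla W(y)+\textstyle\sum_{i\le j}t_i\nabla\xi_i(y),
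\end{equation}
where $|t_i|\le a_i$ and $t_i=a_i\op{sign}\xi_i(y)$ if $\xi_i(y)\ne0$. They satisfy
\begin{equation}\label{near}
\textstyle\norm{p-\sum_{i\le j}t_iu_i}\le2\theta,\qquad\norm p\le1/2.
\end{equation}

\emph{Step 2: An envelope with a dead zone.} Let
\begin{align*}
D(v)&=\textstyle\frac12\sum_l(|v_l|-1)_+^2,\\
g_j(x)&=\min\nolimits_v\{f_j(x-v)+D(v)\},
\end{align*}
and let $v_j(x)$ be the unique minimizer. Since $D$ is convex with $1$-Lipschitz gradient, so is the infimal convolution $g_j$. Furthermore,
$$\nabla g_j(x)=\nabla D(v_j(x))\in\partial f_j(x-v_j(x)).$$
Hence $\norm{v_j(x)}_\infty\le2$, and $\partial_lg_j(x)=0$ exactly when the $l$-th coordinate of $v_j(x)$ lies in $[-1,1]$.

\begin{lemma}\label{growth}
Let $v=v_j(x)$ and $p=\nabla g_j(x)$, with $\norm p\ge\tau$. Put $\mc E(\Delta)=f_j(x-v-\Delta)+D(v+\Delta)-g_j(x)$. Then
$$\mc E(\Delta)\ge\Gamma^{-5}\norm\Delta\min\{\norm\Delta,a_j\}\quad\text{for all }\Delta.$$
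\end{lemma}
\begin{proof}
Let $y=x-v$. The excess $\mc E$ is the sum of the nonnegative quantities
\begin{align*}
\mc E_f&=f_j(y-\Delta)-f_j(y)+\ip p\Delta,\\
\mc E_D&=D(v+\Delta)-D(v)-\ip p\Delta.
\end{align*}
Let $m$ be the largest index in $\{0,\dots,j\}$ with $\norm p\le a_m/2$. For $1\le i\le m$, \eqref{near} gives $|t_i|\le3a_i/4$. By \eqref{sub}, $\xi_i(y)=0$ and the vectors $p\pm\frac14a_i\nabla\xi_i(y)$ are subgradients. Let $A=\max_{i\le m}|\ip{\nabla\xi_i(y)}\Delta|$, with $A=0$ if $m=0$. Then
\begin{equation}\label{pin}
\mc E_f\ge a_jA/4,\qquad\norm{P_m\Delta}\le\sqrt n(A+\theta\norm\Delta).
\end{equation}

Put $m'=\min\{m+1,j\}$. By \eqref{near} and the choice of $m$, the distance of $p$ from $V_{m'}$ is at most $\Gamma^{-4}\norm p$. By Lemma \ref{basis}(i), the set $S=\{l:|p_l|\ge\norm p/(2M)\}$ misses at most $m'-1\le m$ indices. Lemma \ref{basis}(ii) yields
\begin{equation}\label{trans}
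\norm\Delta\le2M(\norm{P_m\Delta}+\norm{\Delta_S}).
\end{equation}

Suppose first that $m<j$. Then $\norm p>a_j/2$, so $|p_l|\ge a_j/\Gamma$ for $l\in S$. The formula for $D$ gives $\mc E_D\ge\frac12|\Delta_l|\min\{|\Delta_l|,|p_l|\}$ for each $l$. By \eqref{pin} and \eqref{trans}, either $A$ or $\max_{l\in S}|\Delta_l|$ is at least $\norm\Delta/\Gamma$. Each alternative proves the claim.

Suppose now that $m=j$. Let $A'=\max_l(\Delta_l\op{sign}p_l)_+$, so that $\mc E_D\ge(A')^2/2$. Since $p$ is close to $V_m$,
\begin{align*}
\textstyle\sum_l|p_l\Delta_l|&=\textstyle2\sum_l(p_l\Delta_l)_+-\ip p\Delta\\
&\le\norm p\big(2\sqrt nA'+\norm{P_m\Delta}+\Gamma^{-4}\norm\Delta\big).
\end{align*}
The left side is at least $\norm p\norm{\Delta_S}/(2M)$. Together with \eqref{pin} and \eqref{trans}, this gives
$$\norm\Delta\le8M^2\sqrt n(A+A')+\norm\Delta/2.$$
Thus $\max\{A,A'\}\ge\norm\Delta/\Gamma^2$, and the claim follows again.
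\end{proof}

\begin{lemma}\label{stable}
Let $\norm{\nabla g_j(x)}\ge\tau$ and $v=v_j(x)$.

(i) If $k\ge j$ and $\norm d\le\rho_j$, then
$$\norm{v_k(x+d)-v}\le\Gamma^6(\norm d+a_{j+1})<1/2.$$

(ii) If $v_l\ge1-\rho_j/2$, then $\partial_lg_j(x+\rho_je_l)\ge\Gamma^{-6}\rho_j$. The symmetric statement holds if $v_l\le-1+\rho_j/2$.
\end{lemma}
\begin{proof}
(i) As functions of $y$, the objectives $f_k(y)+D(x+d-y)$ and $f_j(y)+D(x-y)$ differ by a function with Lipschitz constant $L=\norm d+3a_{j+1}$. Write $v_k(x+d)=v+d+\Delta$. Optimality gives $\mc E(\Delta)\le L\norm\Delta$. Since $\Gamma^5L<a_j$, Lemma \ref{growth} implies $\norm\Delta\le\Gamma^5L$.

(ii) Take $k=j$ and $d=\rho_je_l$ above. If $\Delta_l\ge-\rho_j/4$, then $\partial_lg_j(x+d)\ge\rho_j/4$. Otherwise, $\mc E(\Delta)\ge\Gamma^{-6}\rho_j^2$. Since $v_l+\Delta_l\ge-1$, we have $D(v+\Delta+d)\ge D(v+\Delta)$. By convexity,
$$\rho_j\,\partial_lg_j(x+d)\ge g_j(x+d)-g_j(x)\ge\mc E(\Delta),$$
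which proves the claim.
\end{proof}

\emph{Step 3: Concealing the outer levels.} Define the convex functions
$$\Phi_j(x)=\sum_{i\le j}\lambda^i\sum_{l=1}^n\big[g_i(x+\rho_ie_l)+g_i(x-\rho_ie_l)\big].$$
Their weights sum to at most $4n\lambda\le1/2$. With $\delta_j=\lambda^j\Gamma^{-6}\rho_n$, we have
\begin{equation}\label{tail}
\tau\le\delta_j/\Gamma^2,\qquad\norm{\nabla\Phi_n-\nabla\Phi_j}\le2^{-q}\delta_j/2.
\end{equation}

\begin{lemma}\label{conceal}
Let $|\xi_j(x)|\ge5n$. For each $l$, either $\partial_l\Phi_n(x)=\partial_l\Phi_j(x)$ or $|\partial_l\Phi_n(x)|\ge\delta_j-\tau$. The latter holds for at least one $l$.
\end{lemma}
\begin{proof}
Let $v=v_j(x)$. Since $\norm v\le2\sqrt n$, we have $\xi_j(x-v)\ne0$. By \eqref{sub} and \eqref{near}, $\norm{\nabla g_j(x)}\ge a_j-2\theta\ge\tau$. For $i>j$ and $\norm d=\rho_i$, Lemma \ref{stable}(i) gives
\begin{equation}\label{close}
\norm{v_i(x+d)-v}\le2\Gamma^6a_{j+1}<\rho_j/2.
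\end{equation}
If $|v_l|<1-\rho_j/2$, then $\partial_lg_i(x+d)=0$ for all these terms. This is the first alternative.

Otherwise, assume by symmetry that $v_l\ge1-\rho_j/2$. We claim that every term of $\Phi_n$ satisfies $\partial_lg_i(x+d)\ge-\tau$. For $i>j$, this follows from \eqref{close}. Suppose that it fails for some $i\le j$. Then $\norm{\nabla g_i(x+d)}\ge\tau$, and the $l$-th coordinate of $v_i(x+d)$ is below $-1$. Lemma \ref{stable}(i), applied at level $i$ and at the point $x+d$, gives $v_l<0$, a contradiction.

By Lemma \ref{stable}(ii), one term contributes at least $\delta_j$ to $\partial_l\Phi_n(x)$. This proves the second alternative. Finally, $\nabla g_j(x)\ne0$ implies that $|v_l|>1$ for some $l$.
\end{proof}

\emph{Step 4: The instance and its oracle.} Put $R=6s^n$, $\mu_0=\tau/(2R)$ and $f=\Phi_n+\mu_0\norm\cdot^2/2$. The gradient of $f$ is $1$-Lipschitz. Let $j(x)$ be the least $j$ with $|\xi_j(x)|\ge5n$, or $n$ if there is none. Set
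$$U(x)=\nabla\Phi_{j(x)}(x)+\mu_0x.$$
On the cube $\norm x_\infty\le2R$, we have $\mu_0|x_l|\le\tau$. There, Lemma \ref{conceal} and \eqref{tail} give
\begin{equation}\label{rel}
\begin{gathered}
|U_l-\partial_lf|\le2^{-q}|\partial_lf|,\\
U_l=\partial_lf\quad\text{wherever }|\partial_lf|<\tau.
\end{gathered}
\end{equation}

The function $\Phi_n$ is coercive because $W$ is. By Lemma \ref{conceal}, each of its minimizers satisfies $|\xi_j|<5n$ for all $j$, and thus has norm at most $3s^n$. Adding $\mu_0\norm\cdot^2/2$ cannot increase this norm, so the minimizer $x^\circ$ of $f$ satisfies $\norm{x^\circ}\le R/2$. Since $\delta_j>2\tau$, the last assertion of Lemma \ref{conceal} gives
\begin{equation}\label{root}
|\xi_j(x^\circ)|<5n\quad\text{for all }j.
\end{equation}

Let $\chi$ be a product of $n$ rescaled copies of $\phi$, with integral one and support in $[-\mu_0/\sqrt n,\mu_0/\sqrt n]^n$. For $y\in\Omega$, define
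$$T(y)=(\chi*\nabla f)(Ry),\qquad\tilde T(y)=(\chi*U)(Ry).$$
The map $T$ is a gradient and is $(\tau/2)$-strongly monotone. Since $\norm{(\chi*\nabla f)(x^\circ)}\le\mu_0$, it has a zero $y^*\in\Omega$ with $\norm{Ry^*-x^\circ}\le1$.

If $T_l(y)\ne\tilde T_l(y)$, then \eqref{rel} gives $|\partial_lf|\ge\tau$ at some point within $\mu_0$ of $Ry$. On that whole ball, $\partial_lf$ has constant sign and absolute value at least $\tau/2$. Averaging \eqref{rel} gives $|\tilde T_l(y)-T_l(y)|\le2^{-q}|T_l(y)|$, and also $|T_l(y)|\ge\tau/2$.

Define $\eta_l=T_l/\tilde T_l-1$, with value zero where $T_l=0$. This function vanishes on $\{|T_l|<\tau/2\}$, and its denominator is at least $\tau/8$ in absolute value on $\{|T_l|>\tau/4\}$. It is therefore smooth. Differentiating the kernel proves (a)--(c) with $B=(nR/\tau)^C\ge R$. From the definitions,
$$\log B=O\big(n^3q+n^4\log(2n)\big)=O(n^5q).$$

\emph{Step 5: Reduction to the search problem.} For a query $y$, put $x=Ry$ and submit the corresponding $\zeta$. Suppose that it stops at level $j$. By Lemma \ref{search}(i), the sign of $\xi_j(x)$ is known and
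\begin{equation}\label{far}
|\xi_j(x)|\ge s^j\sigma/2\ge20n.
\end{equation}
On the ball of radius $4n$ around $x$, each $\zeta_k$ changes by at most $4n/s\le h_1$, and $\xi_j$ keeps its sign. The disclosed data thus determine $\xi_1,\dots,\xi_{j-1}$ on this ball. They also determine $f_1,\dots,f_j$ there, up to additive constants.

Now let $\norm{x'-x}\le1$. Then $j(x')\le j$, and $j(x')$ is known. The minimizations that define $U(x')$ may be restricted to $\norm v_\infty\le2$, so they only involve the ball above. Consequently, the searcher can compute $\tilde T(y)$.

Treat the output of the algorithm as one more query. By Lemma \ref{search}(ii), with probability greater than $1/2$, all answers are simulated correctly and the output satisfies \eqref{far} for some $j$. By \eqref{root}, its distance from $y^*$ is then at least $6/R$. This proves (d).\fineass

\section{Proof of Theorem \ref{th2}}\label{app2}

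We construct a three-player game whose partial derivatives sum to a parameter $t$. We then change their sum to $(1+\eta)t$ without changing anyone's preferences. Applied to each coordinate, this turns $\tilde T$ into $T$. Multiplying the three costs by $1+\eta$ would not preserve monotonicity, because $\eta$ varies and the partial derivatives can be large. We need a correction that is small when the three actions are far apart.

\emph{Step 1: Three players.} Index $X\in\RR^3$ by $l\in\{0,1,2\}$, modulo $3$. Let $z$ be the projection of $X$ on the plane $\Pi=\{\sum_lX_l=0\}$. Put $h(r)=\sqrt{1+r^2}$, and let $k$ be a primitive of $\op{arsinh}$. For $|t|\le0.01$ and $0\le\varsigma\le0.01$, define
\begin{align*}
p_l(X)&=10^4(X_{l+1}-X_{l+2}),\\
H(X)&=\textstyle\sum_{l<m}\big((l+m)h+\varsigma k\big)(X_l-X_m),\\
G(X;t)&=p(X)+\nabla H(X)+(0,t,0).
\end{align*}
These depend on $X$ only through $z$. The linear map $p$ is skew-symmetric and is invertible on $\Pi$. Also, $\sum_lG_l=t$ and $0<\partial_lG_l\le6$.

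Along a line on which only $X_l$ varies, $p_l$ is constant. The contribution of $h$ to $\partial_lH$ increases along it from $-(l+3)$ to $l+3$. Call the line \emph{inner} if $|p_l|<l+2.9$ and \emph{outer} if $|p_l|>l+3.1$.

On an inner line, a primitive of $G_l$ is coercive and has positive second derivative. Let $\mc R_l$ fix its minimizer and exchange the two points at which it takes each larger value. The signed square root of the excess over the minimum is a smooth coordinate in which $\mc R_l$ is a change of sign. Hence, $\mc R_l$ is smooth jointly in $(X,t,\varsigma)$.

\begin{lemma}\label{gadget}
There are smooth functions $\omega_l$ and $Z_l$ of $(z,t,\varsigma)$ such that $Y_l=\omega_lG_l+Z_l$ has the following properties.
\begin{itemize}
\item[(i)] $\sum_lY_l=t$.
\item[(ii)] $\omega_l$ vanishes off the inner lines of player $l$ and is invariant under $\mc R_l$, while $Z_l$ vanishes off its outer lines.
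\item[(iii)] There is an absolute constant $C_2\ge1$ such that, for $\norm z\ge C_2$, we have $\omega_l=0$ and $Y_l=t\beta_l(z)$, with $0\le\beta_l\le1$ and $\norm{\nabla\beta_l}\le C/\norm z$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider the open subsets of $\Pi$
\begin{align*}
\mc O&=\{\norm p_\infty<0.2\},\qquad\mc U_l=\{|p_l|>l+3.1\},\\
\mc V_l&=\{0.1<|p_l|<l+2.9,\ \norm p_\infty<6\}.
\end{align*}
They cover $\Pi$. Indeed, outside all $\mc U_l$ and $\mc V_l$, each $p_l$ is within $0.1$ of $0$ or $\pm(l+3)$. Since $\sum_lp_l=0$ and no nonempty signed sum of $3,4,5$ vanishes, the point lies in $\mc O$.

Take a smooth partition of unity $\alpha_*,\alpha_l,\beta_l$ subordinate to $\mc O,\mc V_l,\mc U_l$, respectively. We may take each $\beta_l$ homogeneous of degree zero for large $\norm z$. Let $\chi_0$ be a smooth cutoff that equals one on $\mc O$ and is supported in $\{\norm p_\infty<1\}$. Extending all compositions with $\mc R_l$ by zero off the inner lines, set
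\begin{gather*}
\omega_l^0=1-(1-\chi_0)(1-\chi_0\circ\mc R_l),\\
E=t-\textstyle\sum_l\omega_l^0G_l.
\end{gather*}
Then $E=0$ on $\mc O$.

On $\mc V_l$, we have $\norm z\le6\cdot10^{-4}$, hence $|\partial_lH|\le0.01$ and $|G_l|\ge0.06$. Therefore $\varphi_l=\alpha_lE/G_l$ extends smoothly by zero. Since $\partial_lG_l\le6$, the map $\mc R_l$ moves each point of $\mc V_l$ by at least $0.01$. This changes the other two components of $p$ by at least $100$. It follows that
$$E'=\textstyle\sum_l(\varphi_l\circ\mc R_l)G_l$$
is supported in $\{\norm p_\infty>6\}$, where $\sum_l\beta_l=1$. Define
$$\omega_l=\omega_l^0+\varphi_l+\varphi_l\circ\mc R_l,\qquad Z_l=\beta_l(E-E').$$
Property (ii) holds by construction. For (i), use $\alpha_*E=0$ to get
$$\textstyle\sum_lY_l=t-E+E\sum_l(\alpha_l+\beta_l)+E'-E'=t.$$
Finally, $\chi_0$ and $\alpha_l$ have compact supports contained in the union of the inner lines of player $l$. Their images under $\mc R_l$ are bounded in $\Pi$, uniformly over the compact set of parameters. This gives (iii).
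\end{proof}

By compactness, the first two derivatives of $\omega_l$, $G_l$ and $Y_l$ are bounded by absolute constants on $\norm z\le C_2$. The functions $\omega_l$ and $Y_l$ are bounded everywhere.

\emph{Step 2: The two games.} Take $T,\tilde T,\eta$ from Proposition \ref{hard}. We may replace $q$ by its maximum with an absolute constant, so that all $|\eta_i|$ are smaller than any prescribed absolute constant. We may also assume that $B$ exceeds $n$ and a large absolute constant. Put
$$\varsigma=B^{-1},\qquad\nu=B^{-8},\qquad K=B^{14}.$$
There are $n$ blocks of three players, with actions $x_i=(x_{i0},x_{i1},x_{i2})$. Write $y=(x_{10},\dots,x_{n0})$ and $t_i(y)=\nu\tilde T_i(y)$.

The \emph{visible} game has pseudogradient $G(Kx_i;t_i(y))$ in block $i$. With $X=Kx_i$, player $(i,l)$ has cost $(X_lp_l(X)+H(X))/K$, plus $t_i(y)x_{i1}$ if $l=1$. These costs are smooth and strictly convex in the player's own action. One evaluation of $\tilde T(y)$ determines all the costs, the pseudogradient and the ordinal answer at $x$.

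For the \emph{hidden} game, first define
$$F^0_i(x)=G(Kx_i;t_i(y))+\eta_i(y)Y(Kx_i;t_i(y)).$$
Component $0$ of this block contains the summand
$$\Psi_i(X,y)=\eta_i(y)\,\omega_0(X;t_i(y))\,G_0(X).$$
Let $y^{(i)}$ be $y$ with its $i$-th coordinate replaced by $x_{i1}$. Obtain $F$ from $F^0$ by replacing each $\Psi_i(X,y)$ with $\Psi_i(X,y^{(i)})$. The costs of the hidden game are primitives of the components of $F$ in the player's own action.

\emph{Step 3: Ordinal equivalence.} Fix a line of player $(i,l)$, and suppose first that it is outer. On the strategy set, the contribution of $k$ to $|G_l|$ is at most $2\varsigma\op{arsinh}(2K)\le0.01$. Thus, $G_l$ has the sign of $p_l$ and $|G_l|\ge0.08$. Since $Y$ is bounded and $\eta_i$ is small, $F_{il}$ has the same sign. The two costs are strictly monotone in the same direction.

If the line is neither inner nor outer, then $F_{il}=G_l$ along it.

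If the line is inner, then $F_{il}=(1+\eta_i\omega_l)G_l$, and the parameters $\eta_i,t_i$ in this expression are constant along it. For $l=1,2$, this is because $y$ is fixed. For $l=0$, it is because $y^{(i)}$ is fixed and $G_0$ does not involve $t$. By invariance under $\mc R_l$, the positive factor $1+\eta_i\omega_l$ is a continuous function of the visible cost. Integrating, the hidden cost is a strictly increasing function of the visible cost on this line.

Hence, the two games are ordinally equivalent.

\emph{Step 4: Strong monotonicity.} Write a direction $dx$ as $dx_i=u_i(1,1,1)+v_i$, with $v_{i0}=0$. Then $dy=u$, and the projection of $v_i$ on $\Pi$ has squared norm at least $\norm{v_i}^2/3$. By Lemma \ref{gadget}(i), $\sum_lF^0_{il}=(1+\eta_i)t_i=\nu T_i(y)$. Therefore
\begin{equation}\label{form}
\textstyle\ip{dF^0}{dx}\ge\frac\nu B\norm u^2+\sum_i\ip{dF_i^0}{v_i}.
\end{equation}
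The skew-symmetric part $p$ contributes nothing to this sum.

Consider a block with $\norm z\le C_2$. There, $\nabla^2H\succeq cI$ on $\Pi$, which dominates $\eta_i\partial_XY$. The derivative with respect to the argument $y$ has norm at most $CB$. Hence
\begin{equation}\label{in}
\ip{dF_i^0}{v_i}\ge cK\norm{v_i}^2-CB\norm u\norm{v_i}.
\end{equation}

Consider next a block with $\norm z>C_2$. The terms with $k$ give $\nabla^2H\succeq(c\varsigma/\norm z)I$ on $\Pi$. This dominates $\eta_i\partial_XY$, whose norm is at most $C\nu B/\norm z$ by Lemma \ref{gadget}(iii). The derivative with respect to $y$ has norm at most $C\nu B^2$. Since $\norm z\le2K$,
\begin{equation}\label{out}
\ip{dF_i^0}{v_i}\ge c\varsigma\norm{v_i}^2-C\nu B^2\norm u\norm{v_i}.
\end{equation}

It remains to account for $r_i=\Psi_i(X,y^{(i)})-\Psi_i(X,y)$, which adds $u_i\,dr_i$ to the quadratic form. It vanishes unless $\norm z\le C_2$, and then $\norm{y^{(i)}-y}\le C/K$. The derivatives $\partial_y\Psi_i$ and $\partial_X\partial_y\Psi_i$ are bounded by $CB$, and $\partial_y^2\Psi_i$ is bounded by $CB^2$. Since $\Psi_i$ depends on $X$ only through $z$,
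\begin{equation}\label{rem}
|dr_i|\le CB\norm{v_i}+CB^2\norm u/K.
\end{equation}

Combine \eqref{form}--\eqref{rem}, apply Young's inequality in each block, and use $n\le B$. This gives
\begin{align*}
\ip{dF}{dx}\ge{}&\Big(\frac\nu B-\frac{CB^3}K-\frac{C\nu^2B^5}\varsigma\Big)\norm u^2\\
&+c\varsigma\textstyle\sum_i\norm{v_i}^2.
\end{align*}
The first coefficient equals $B^{-9}-CB^{-11}-CB^{-10}$, which is at least $B^{-9}/2$. Thus, $F$ is $cB^{-9}$-strongly monotone. The same derivative bounds show that it is $B^{16}$-Lipschitz. The hidden game therefore belongs to $\mc G(3n,b)$ once $2^b\ge B^{26}$, which holds for $b\ge Cn^5q$.

\emph{Step 5: The lower bound.} At the point with $x_{il}=y_i^*$ for all $i,l$, we have $t_i=0$ and $z=0$ in every block. Hence $G=0$, $Y=0$ and $F=0$ there, so this point is the unique equilibrium of both games.

Each ordinal query to the hidden game is answered by one query to $\tilde T$. So is each query for the costs and the pseudogradient of the visible game. An output within $2^{-b}$ of the equilibrium has its $y$-part within $1/B$ of $y^*$. Proposition \ref{hard}(d) now proves Theorem \ref{th2} and Corollary \ref{cor}.\fineass

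\begin{thebibliography}{99}

\bibitem{goodfellow} I. Goodfellow, J. Pouget-Abadie, M. Mirza, B. Xu, D. Warde-Farley, S. Ozair, A. Courville, and Y. Bengio, ``Generative adversarial nets,'' in \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{franci} B. Franci and S. Grammatico, ``A game-theoretic approach for generative adversarial networks,'' arXiv:2003.13637, 2020.

\bibitem{luthi} H.-J. L\"uthi, ``On the solution of variational inequalities by the ellipsoid method,'' \emph{Mathematics of Operations Research}, vol. 10, 1985.

\bibitem{nor} A. Nemirovski, S. Onn, and U. G. Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \emph{Mathematics of Operations Research}, vol. 35, 2010.

\bibitem{minty} I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, ``A polynomial-time algorithm for variational inequalities under the Minty condition,'' arXiv:2504.03432, 2025.

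\bibitem{hpv} M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, ``Exponential lower bounds for finding Brouwer fixed points,'' \emph{Journal of Complexity}, vol. 5, 1989.

\bibitem{minmax} M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender, ``Min-max optimization requires exponentially many queries,'' arXiv:2605.13806, 2026.

\bibitem{barakat} A. Barakat, ``Learning in continuous games from pairwise preference feedback,'' arXiv:2610.05428, 2026.

\bibitem{hough} M. Hough, ``Convergence of the Frank--Wolfe algorithm for monotone variational inequalities,'' arXiv:2603.12104, 2026.

\bibitem{gladin} E. Gladin, I. Kuruzov, F. Stonyakin, D. Pasechnyuk, M. Alkousa, and A. Gasnikov, ``Solving strongly convex-concave composite saddle point problems with a small dimension of one of the variables,'' arXiv:2010.02280, 2020.

\bibitem{karabag} M. O. Karabag, C. Neary, and U. Topcu, ``Smooth convex optimization using sub-zeroth-order oracles,'' in \emph{AAAI Conference on Artificial Intelligence}, 2021.

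\bibitem{anikin} A. Anikin, A. Gornov, T. Zarodnyuk, and A. Gasnikov, ``Greedy sign-based box splitting: exact solvable classes, sharp thresholds and order-oracle complexity,'' arXiv:2609.37444, 2026.

\bibitem{epry} K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis, ``Tarski's theorem, supermodular games, and the complexity of equilibria,'' in \emph{Innovations in Theoretical Computer Science}, 2020.

\bibitem{liuwang} B. Liu and Z. Wang, ``Dimension amplification for Tarski fixed-point query lower bounds,'' arXiv:2610.05644, 2026.

\bibitem{fps} J. Fearnley, D. P\'alv\"olgyi, and R. Savani, ``A faster algorithm for finding Tarski fixed points,'' \emph{ACM Transactions on Algorithms}, vol. 18, 2022.

\bibitem{facchinei} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\end{thebibliography}

\end{document}
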